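# Access to Unlabeled Data does not Make Proper Prediction Free

Claude

*Autonomous unpublished manuscript*

## Abstract

In proper semi-supervised learning, unlabeled data is used to trade a slow predictor for a member of a prescribed class $H$ of fast ones. We determine the worst-case cost of this trade in labels, up to logarithmic factors, for deterministic labels from a known class and constant confidence. Suppose that some learner, with no restriction on its output, comes within a small $\epsilon$ of the best member of $H$ using $M\ge 1/\epsilon$ labels. Under a mild condition on $H$, satisfied by halfspaces and decision trees, a proper learner that knows the unlabeled distribution does the same with
$$\tilde O\big(M\cdot\min\{\epsilon^{-1/3},\epsilon M\}\big)\le \tilde O(M^{5/4})$$
labels. We construct classes that match this bound throughout the range of $\epsilon$ and $M$, even when the unrestricted learner sees no unlabeled data. The exponent $5/4$ is therefore optimal. Up to logarithms, the factor $\epsilon^{-1/3}$ is already needed for linear predictors in the plane.

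## 1. Introduction

The predictor that is easiest to learn is often unsuitable for deployment. A rule that stores its training set, for example, can be accurate and yet slow to evaluate. Urner, Ben-David and Shalev-Shwartz (2011) proposed to resolve this conflict by semi-supervised learning (SSL). Their method trains a teacher on the labeled sample and lets it label a large unlabeled sample. It then fits to these labels a student from a *target class* $H$ of fast predictors. If the true labels come from an *approximation class* $H'$, then $\tilde O(\mathrm{VCdim}(H')/\epsilon)$ labels bring the student within $\epsilon$ of $\mathrm{opt}_H$, the best error in $H$.

In their analysis the student needs no labels beyond those of the teacher. The teacher, however, is held to a much higher standard: it must have error $O(\epsilon)$, while the student only needs $\mathrm{opt}_H+\epsilon$. The strongest form of their result would compare equal goals. *If $M$ labels suffice to reach error $\mathrm{opt}_H+\epsilon$ with an arbitrary predictor, do about $M$ labels and enough unlabeled data suffice to reach it with a member of $H$?*

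We show that they do not, and we find how far the result can be pushed in this direction. Labels are deterministic and the confidence is constant throughout.

- **Upper bound.** Suppose that $H$ is *twin-free*, a mild condition defined in Section 3, that $\epsilon$ is small and that $M\ge1/\epsilon$. For every $H'$, properness costs a factor of at most $\min\{\epsilon^{-1/3},\epsilon M\}\le M^{1/4}$, up to logarithms (Theorem 1).
- **Lower bound.** There are twin-free classes for which this factor is necessary up to logarithms, even when the unlabeled distribution is known exactly (Theorem 2 and Corollary 3).
- **Linear predictors.** Let $H$ be the halfplanes and $H'$ their unions, on about $\epsilon^{-2}$ points of a circle. Then proper SSL needs $\Omega(\epsilon^{-2})$ labels, while a supervised learner that stores its sample needs $\tilde O(\epsilon^{-5/3})$ (Theorem 4).

These are bounds on labels. We make no claim about training time.

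### 1.1. Related work

When $\mathrm{opt}_H=0$, unlabeled data does make properness essentially free. Moving a predictor to the nearest member of $H$ at most doubles its error (Asilis et al., 2025). Our question concerns the case $\mathrm{opt}_H>0$, where this argument fails.

Competing with $H$ when labels come from $H'$ is the *comparative learning* of Hu and Peale (2023). They place its unrestricted sample complexity between $\Omega(\mu/\epsilon)$ and $\tilde O(\mu/\epsilon^2)$, where $\mu\ge2$ is the size of the largest set shattered by both classes. If $H'$ contains all functions, their lower bound and the usual guarantee for empirical risk minimization (ERM) bound the cost of properness by a factor $O(1/\epsilon)$. This gives $O(M^2)$ labels. We know of no earlier general comparison with a better exponent.

Ben-David and Urner (2014) showed that, under deterministic labels, improper learners achieve fast rates for classes of finite Hamming diameter, while supervised proper learners may not. Bousquet and Zhivotovskiy (2019) extended this work. Ben-David, Hanneke, Mansouri and Shaeiri (2026) give near-optimal bounds for classes of finite diameter, using memorization. We claim no novelty for memorization or for bounds in terms of the diameter. Our contribution is the tight comparison, on the same pair of classes, with proper learners that have unlimited unlabeled data.

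The bias correction in our proper learner is that of prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023). Zhang (2026) uses it with a consistent teacher and a known marginal. Lemma 5 is related to the multi-group analysis of ERM by Ardeshir et al. (2026), whose groups form a VC class, whereas we need all subsets at once. Its proof encodes sets by small subsets, as in sample compression and container arguments.

### 1.2. Outline of the paper

Section 2 describes the two learners that we compare. Section 3 states the results and proves the upper bound. Section 4 constructs the matching examples.

## 2. The algorithmic paradigms

Both learners receive $2m$ labeled examples and split them into two halves.

### 2.1. SSL with a corrected teacher

The proper learner knows the marginal distribution $D$.

1. Choose any teacher $g\in H'$ that is consistent with the first half.
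2. Using the second half $(x_i,y_i)_{i\le m}$, output an $h\in H$ that minimizes, to within $1/m$,
$$L(h)=D(h\ne g)+\frac1m\sum_{i=1}^m\big(\mathbf 1[h(x_i)\ne y_i]-\mathbf 1[h(x_i)\ne g(x_i)]\big).$$

The first term is the student's objective in Urner et al. The second removes its bias, and is nonzero only where the teacher errs. We will show that these errors split into a few sets shattered by $H'$. We will also show that a good unrestricted learner can exist only if $H$ is simple on every such set.

### 2.2. Supervised learning with memorization

The unrestricted learner uses no unlabeled data.

1. Store the first half, and let $U$ be the set of points that do not appear in it.
2. Choose $\hat h\in H$ with the fewest errors on the second-half examples that lie in $U$. Predict with $\hat h$ on $U$ and with the stored labels elsewhere.

Informally, a proper learner has difficulty when all members of $H$ err often and it must find the least bad one. In that situation the stored labels repair many errors, which pays for a suboptimal choice of $\hat h$. Unlabeled data gives a proper learner no such compensation.

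## 3. Formal presentation of our results

Let $H,H'$ be nonempty classes of functions $X\to\{0,1\}$. We identify a function with the set on which it equals 1, and adopt the usual measurability conventions. A target distribution $P=(D,f)$ consists of a marginal $D$ on $X$ and a labeling $f\in H'$. Write $\mathrm{Err}_P(g)=D(g\ne f)$ and $\mathrm{opt}_H(P)=\inf_{h\in H}\mathrm{Err}_P(h)$. The *excess error* of $g$ is their difference.

A possibly randomized learner *$\epsilon$-competes* if, for every such $P$, its output has excess error at most $\epsilon$ with probability at least $0.9$. We denote the least number of i.i.d. labeled examples needed for this as follows.

| Notation | Output | Is $D$ given? |
|---|---|---|
| $m_{\rm sup}(\epsilon)$ | arbitrary | no |
| $m_{\rm any}(\epsilon)$ | arbitrary | yes |
| $m_{\rm prop}(\epsilon)$ | in $H$ | yes |

Clearly $m_{\rm any}\le m_{\rm sup}$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\epsilon_0,t_0,s_0$ are fixed absolute constants.

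Two distinct points are *twins* if $H$ induces exactly two labelings on them and these labelings are complementary. We call $H$ *twin-free* if there are no twins. Any class that induces at least three labelings on every pair of points is twin-free. Examples are thresholds, affine halfspaces and decision trees.

**Theorem 1.** *Let $H$ be twin-free, let $H'$ be arbitrary and let $\epsilon\le\epsilon_0$. Let $M\ge\max\{m_{\rm any}(\epsilon),1/\epsilon\}$ be an integer, and set $r=\min\{\epsilon^{-1/3},\epsilon M\}$. Then*
$$m_{\rm prop}(\epsilon)\le CMr\ln^7M\le CM^{5/4}\ln^7M.$$
*If $\mathrm{VCdim}(H)=d<\infty$, knowledge of $D$ can be replaced by $Cd/\epsilon^2$ unlabeled examples.*

**Theorem 2.** *For all integers $k\ge t\ge t_0$ there is a twin-free class $H$ on a finite domain such that, with $H'$ the class of all functions, every $\epsilon\le 1/(3t^3)$ satisfies*
$$m_{\rm sup}(\epsilon)\le \frac{Ck\ln k}{\epsilon}\qquad\text{and}\qquad m_{\rm prop}(\epsilon)\ge \frac{ckt}{\epsilon}.$$

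For $k=t$ and $\epsilon=1/(3t^3)$ these bounds are $O(t^4\ln t)$ and $\Omega(t^5)$, so the exponent $5/4$ cannot be lowered. In fact, the whole bound of Theorem 1 is tight up to logarithms.

**Corollary 3.** *For every $\epsilon\le\epsilon_0$ and $M\ge C/\epsilon$ there is a pair $(H,H')$, with $H$ twin-free, such that $m_{\rm sup}(\epsilon)\le M$ and $m_{\rm prop}(\epsilon)\ge cMr/\ln^2M$, where $r$ is as in Theorem 1.*

*Proof.* Apply Theorem 2 with $k=\lfloor c\,\epsilon M/\ln(\epsilon M)\rfloor$ and $t=\min\{k,\lfloor(3\epsilon)^{-1/3}\rfloor\}$. □

**Theorem 4.** *Let $X$ consist of $s+1$ points on a circle, where $s\ge s_0$. Let $H$ be the halfplanes and $H'$ their unions. Every $\epsilon\le1/(13\sqrt s)$ satisfies*
$$m_{\rm sup}(\epsilon)\le \frac{Cs^{1/3}\ln^{2/3}s}{\epsilon}\qquad\text{and}\qquad m_{\rm prop}(\epsilon)\ge \frac{c\sqrt s}{\epsilon}.$$

At $\epsilon=1/(13\sqrt s)$, unlabeled data thus saves a proper learner at most a constant factor over ERM. Memorization saves a factor of nearly $\epsilon^{-1/3}$.

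### 3.1. SSL with a corrected teacher

Let $\sigma_x$ denote independent uniform signs. For a finite set $S$, define
$$\mathrm{Rad}(S)=\mathbb E\max_{h\in H}\sum_{x\in S}\sigma_xh(x).$$
Let $W_m$ be the supremum of $\mathrm{Rad}(S)$ over the sets $S$ of size at most $m$ that are shattered by $H'$.

We use the following case of the net theorem of Haussler and Welzl (1987). If a set system on a finite set $A$ has VC dimension $w\ge1$, then some $T\subseteq A$ with $|T|\le C_0w$ meets every member of size greater than $|A|/4$. Here $C_0$ is absolute.

**Lemma 5.** *Draw two independent samples of size $m\ge2$ from $D$. With probability at least $1-1/m$, the following holds for every $g\in H'$ that agrees with $f$ on the first sample. The positions in the second sample where $g$ errs can be partitioned into at most $C\ln^2m$ groups, each consisting of distinct points that form a set shattered by $H'$.*

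*Proof.* Generate the samples by drawing $z_1,\dots,z_{2m}$ and letting a fair coin send one position of each pair $\{j,m+j\}$ to the second sample. Let $\Gamma$ be the set of positions sent there. Condition on the points, and let
$$\mathcal E=\big\{\{j:g(z_j)\ne f(z_j)\}:g\in H'\big\}.$$
This family contains $\emptyset$.

Say that $T\subseteq[2m]$ *pins* $A\subseteq[2m]$ if every $E\in\mathcal E$ that contains $T$ contains at least three quarters of $A$. For each nonempty $T$, fix a largest set $A_T$ that it pins. These sets do not depend on the coins.

By Hoeffding's inequality, $\Gamma$ contains three quarters of a fixed set $A$ with probability at most $e^{-|A|/8}$. Hence, except with probability $\sum_{j\ge1}(2m)^j(2m)^{-3j}\le1/m$, every nonempty $T$ satisfies
$$|\Gamma\cap A_T|\ge\tfrac34|A_T|\quad\Longrightarrow\quad|A_T|<24|T|\ln(2m).\tag{1}$$

Assume (1). The error set $E$ of a consistent $g$ lies in $\Gamma$. Take any nonempty $A\subseteq E$, and let $w\ge1$ be the VC dimension of $\mathcal E$ on $A$. The net theorem, applied to $\{A\setminus E':E'\in\mathcal E\}$, gives a nonempty $T\subseteq A$ of size at most $C_0w$ that pins $A$. Since $T\subseteq E\subseteq\Gamma$, the premise of (1) holds. Therefore
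$$|A|\le|A_T|<24C_0w\ln(2m).$$

So every subset of $E$ has a shattered subset comprising at least a $1/(24C_0\ln(2m))$ fraction of it. Removing such subsets repeatedly exhausts $E$ in $C\ln^2m$ steps. Finally, positions shattered by $\mathcal E$ carry distinct points that are shattered by $H'$. □

**Lemma 6.** *For $m\ge2$, the learner of Section 2.1 has expected excess error at most $C(W_m\ln^2m+1)/m$. If $\mathrm{VCdim}(H)=d$, estimating $D(h\ne g)$ from $n$ unlabeled examples adds at most $C\sqrt{d/n}$.*

*Proof.* Given $g$, each $L(h)$ is an unbiased estimate of $\mathrm{Err}_P(h)$. For any fixed $h\in H$, the output has error at most
$$L(h)+\frac1m+\sup_{h'\in H}\big(\mathrm{Err}_P(h')-L(h')\big).$$
Take expectations and then the infimum over $h$. By symmetrization, the expected excess error is at most
$$\frac1m+\frac2m\,\mathbb E\sup_{h\in H}\sum_{i=1}^m\sigma_i\varphi_h(x_i),\qquad \varphi_h=\mathbf 1[h\ne f]-\mathbf 1[h\ne g].$$

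The function $\varphi_h$ vanishes where $g=f$, and equals $(1-2f)(2h-1)$ elsewhere. The last expectation therefore equals $2\,\mathbb E\sup_h\sum_{i\in J}\sigma_ih(x_i)$, where $J$ is the set of positions at which $g$ errs. On the event of Lemma 5, splitting $J$ into its groups bounds the expectation over the signs by $CW_m\ln^2m$. Off that event, the sum is at most $m$. This proves the first claim.

The second claim follows from the standard bound $C\sqrt{d/n}$ on the expected uniform deviation of empirical frequencies over a class of VC dimension $d$ (see Boucheron et al., 2005). □

### 3.2. From an unrestricted learner to a proper one

Assume the hypotheses of Theorem 1, and fix a learner that $\epsilon$-competes given $D$ and $M$ labels. Set
$$I=\epsilon M\ge1,\qquad b(s)=\sqrt{Is}+\epsilon s.$$
We will bound $W_m$ in terms of $I$. The first step is the classical argument of Ehrenfeucht et al. (1989); compare Hu and Peale (2023).

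**Lemma 7.** *If $H'$ shatters a set $S$ of size $s$, then $H$ induces at most $(s+1)^{33I}$ labelings on $S$.*

*Proof.* By Sauer's lemma, it suffices to rule out a set of $\mu\ge32I+1$ points shattered by both classes. Spread mass $8\epsilon$ evenly over $\mu-1$ of these points, and put the rest on the last one. Label all the points uniformly at random. Then $\mathrm{opt}_H=0$.

The expected number of light points seen is at most $8I\le(\mu-1)/4$. So with probability at least $1/2$, at least half of them are unseen. Given this, the learner errs on at least half of the unseen ones with probability at least $1/2$. Its error is therefore at least $2\epsilon$ with probability at least $1/4$, a contradiction. □

The next lemma is the main step. It hides a member of $H$ in slightly biased labels. The bias is chosen so that memorization cannot make up for failing to identify that member.

**Lemma 8.** *Let $H'$ shatter a set $S$ of size $s$. Suppose that $u_1,\dots,u_N\in H$, with $N\ge2$, have pairwise Hamming distances on $S$ in $[\rho,4\rho]$, where $\rho\ge1$. Then*
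$$\rho\le160\,b(s)\qquad\text{or}\qquad\rho\ln N\le CI\,b(s).$$

*Proof.* Write $\beta=40b(s)$. We first prove the following claim: if $\rho>2\beta$ and all the $u_i$ agree at some $x_0\in S$, then
$$\rho\ln N\le150I\beta.\tag{2}$$

*The distributions.* Put $\gamma=\beta/\rho<1/2$ and $a=10\epsilon/\beta$, so that $as\le1/4$. Give mass $a$ to each point of $S\setminus\{x_0\}$, and the remaining mass to $x_0$.

In experiment $i$, set $f(x_0)=u_i(x_0)$. At each other point of $S$, independently set $f(x)=u_i(x)$ with probability $(1+\gamma)/2$, and give it the opposite label otherwise. Every outcome extends to a member of $H'$. Run the learner on this $f$, and let $P_i$ be the joint law of its sample and its output $g$.

*The learner identifies $u_i$.* Let $Z=\{x\in S\setminus\{x_0\}:g(x)\ne u_i(x)\}$. Let $n$ be the number of distinct points of $S\setminus\{x_0\}$ in the sample. Since $\beta^2\ge1600Is$,
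$$\mathbb En\le Mas=10Is/\beta\le\beta/160.$$
Thus $n\le\beta/10$ except with probability $1/16$.

Condition on a sample and an output with $n\le\beta/10$ and $|Z|\ge\rho/2$. The set $Z'$ of unseen points of $Z$ has size at least $0.45\rho$. For $x\in Z'$, let $\xi_x=1$ if $f(x)=u_i(x)$ and $\xi_x=-1$ otherwise. These variables are conditionally independent with mean $\gamma$. By Chebyshev's inequality, their sum exceeds $\gamma|Z'|/2\ge0.225\beta$ except with probability
$$\frac4{\gamma^2|Z'|}\le\frac{9\rho}{\beta^2}\le\frac9{1600},$$
where we used $\rho\le s$ and $I\ge1$. When it does, since $u_i$ is correct at $x_0$,
$$\mathrm{Err}_P(g)-\mathrm{Err}_P(u_i)\ge a\Big(\sum_{x\in Z'}\xi_x-n\Big)>a\beta/8>\epsilon.$$

The learner fails with probability at most $0.1$. Hence the event $A_i=\{|Z|<\rho/2\}$ satisfies
$$P_i(A_i)\ge1-0.1-\tfrac1{16}-\tfrac9{1600}>0.8.$$
The events $A_1,\dots,A_N$ are disjoint by the triangle inequality.

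*Identification requires information.* We argue as in Birgé's (2005) form of Fano's inequality. Some $i\ne1$ has $P_1(A_i)\le0.2/(N-1)\le2/(5N)$. Data processing then gives
$$\mathrm{KL}(P_i\|P_1)\ge0.8\ln(5N/2)-\ln2\ge0.8\ln N.$$

On the other hand, the sample locations have the same law in both experiments. Each distinct sampled point where $u_i\ne u_1$ contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to the divergence, and other points contribute nothing. So
$$\mathrm{KL}(P_i\|P_1)\le4\rho Ma\cdot3\gamma^2=120I\beta/\rho.$$
Together, the two bounds prove (2).

*Finding $x_0$.* To prove the lemma, assume $\rho>160b(s)=4\beta$.

- If $N\ge3$, choose any $x_0\in S$. Some $\lceil N/2\rceil\ge\sqrt N$ of the functions agree there, and we apply (2) to them.
- If $N=2$ and the two functions agree somewhere on $S$, apply (2) directly.
- Otherwise $u_1,u_2$ are complementary on $S$, and $s\ge\rho\ge2$. Since $H$ is twin-free, it induces a third labeling on $S$. This labeling is at distance at least $s/2>2\beta$ from one of $u_1,u_2$, and agrees with that one at some point. Apply (2) to this pair.

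In each case $\rho\ln N\le300I\beta$. □

**Lemma 9.** *For $m\ge2$,*
$$W_m\le C\big(I^{3/4}m^{1/4}+\sqrt{I\epsilon m}\big)\ln^{3/2}m.$$
*If $I\le\epsilon^{-1/3}$, then also $W_m\le CI^2\ln^{3/2}m$.*

*Proof.* Fix a set $S$ of size at most $m$ that is shattered by $H'$. Let $\Lambda$ be the largest value of $\rho\ln N$ over the families described in Lemma 8, or $0$ if there are none. Lemmas 7 and 8 give
$$\Lambda\le CI\,b(m)\ln m.$$

Suppose now that $I\le\epsilon^{-1/3}$, and that two members of $H$ disagree on exactly $\rho\ge1$ points of $S$. Apply Lemma 8 to this pair, with their disagreement set in place of $S$. It gives $\rho\le CI(\sqrt{I\rho}+\epsilon\rho)$. Since $I\epsilon\le\epsilon_0^{2/3}$, the last term can be absorbed when $\epsilon_0$ is small, leaving $\rho\le CI^3$. With Lemma 7, this gives
$$\Lambda\le CI^4\ln m.$$

It remains to show that $\mathrm{Rad}(S)\le C\sqrt\Lambda\ln m$, which we do by chaining. For $0\le j\le J=\lfloor\log_2m\rfloor+1$, let $V_j$ be a maximal subset of $H|_S$ with pairwise distances at least $2^j$. Then $V_0=H|_S$ and $|V_J|=1$.

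For $j<J$, give each $u\in V_j$ a parent $\pi(u)\in V_{j+1}$ at distance less than $2^{j+1}$. The children of one parent have pairwise distances in $[2^j,2^{j+2}]$, so there are at most $e^{\Lambda/2^j}$ of them. Hence $\ln|V_j|\le2\Lambda/2^j$.

The expected maximum of $\langle\sigma,z\rangle$ over $N$ vectors $z$ of squared norm at most $q$ is at most $\sqrt{2q\ln N}$. Therefore
$$\mathbb E\max_{u\in V_j}\langle\sigma,u-\pi(u)\rangle\le\sqrt{8\Lambda}.$$
Summing over $j<J$ gives $\mathrm{Rad}(S)\le J\sqrt{8\Lambda}$. □

*Proof of Theorem 1.* First,
$$1\le r\le(\epsilon^{-1/3})^{3/4}(\epsilon M)^{1/4}=M^{1/4}.$$
Let $\kappa=K\ln^7M$ for a constant $K\ge3$, and let $m=\lceil\kappa Mr\rceil$. Then $\ln m\le C\ln K\ln M$ and $1/m\le\epsilon/\kappa$.

If $r=\epsilon^{-1/3}$, then
$$\frac{I^{3/4}m^{1/4}+\sqrt{I\epsilon m}}m=\Big(\frac Im\Big)^{3/4}+\epsilon\sqrt{\frac Mm}\le\frac{2\epsilon}{\sqrt\kappa}.$$
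Otherwise $r=I\le\epsilon^{-1/3}$, and $I^2/m\le\epsilon/\kappa$.

In both cases, Lemmas 6 and 9 bound the expected excess error by $C\epsilon(\ln K)^{7/2}/\sqrt K$. This is at most $\epsilon/20$ for large $K$. Using $Cd/\epsilon^2$ unlabeled examples in place of $D$ adds at most $\epsilon/20$. A proper learner has nonnegative excess error, so Markov's inequality completes the proof. □

## 4. Examples

Both examples have domain $X=\{x_0\}\cup[s]$, and in both $H'$ shatters $X$. We begin with the parts of the analysis that they share.

**The hard distribution for proper learners.** Give mass $a\le1/s$ to each point of $[s]$, and the rest to $x_0$. Set $f(x_0)=0$ and $f(x)=(1+\sigma_x)/2$ for $x\in[s]$, with uniform random signs. Write $\sigma(A)=\sum_{x\in A\cap[s]}\sigma_x$. For every output $h$ and every $u\in H$ with $x_0\notin u$,
$$\mathrm{Err}_P(h)-\mathrm{opt}_H(P)\ge a\big(\sigma(u)-\sigma(h\cap Y)-\sigma(h\setminus Y)\big),\tag{3}$$
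where $Y$ is the set of sampled points of $[s]$.

The set $Y$ is independent of $\sigma$. Given the sample and the output, $\sigma(h\setminus Y)$ is a sum of at most $|h|$ independent uniform signs. If a learner fails with probability greater than $0.1$ for random $\sigma$, then it does so for some fixed $\sigma$.

**The memorizing learner.** Fix any $(D,f)$ and consider the learner of Section 2.2. Let $F=\{f=1\}$, let $h^*\in H$ be optimal, and let $B=h^*\triangle F$ be its error set. Put $\lambda(A)=mD(A\cap U)$, and let $\hat\lambda(A)$ count the second-half examples in $A\cap U$. Define
$$v(h)=\lambda(h\cap F)-\lambda(h\setminus F),$$
and define $\hat v$ in the same way from $\hat\lambda$. Then $\hat h$ maximizes $\hat v$, and
$$m\cdot(\text{excess error})=v(h^*)-v(\hat h)-G,\qquad G=mD(B\setminus U).\tag{4}$$
The term $G$ is the gain from memorization. We control both it and the estimation error through
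$$Q=\sum_{x\in B}\min\{mD(x),1\}^2.$$

**Lemma 10.** *(a) With probability at least $0.97$ over the first half,*
$$G\ge Q/4-100,\qquad \max_x\lambda(x)\le\ln(100|X|),\qquad \lambda(B\cap A)\le10\sqrt{Q|A|}\ \text{ for all }A\subseteq X.$$

*(b) Fix a first half satisfying (a) and a nonempty subclass $H_0\subseteq H$, and let $\ell=\ln(100|H_0|)$. With probability at least $0.99$ over the second half, every $h\in H_0$ satisfies*
$$v(h^*)-v(h)\le2\big(\hat v(h^*)-\hat v(h)\big)_++C\sqrt\ell\,\big(Q\,|h\triangle h^*|\big)^{1/4}+C\ell.$$

*Proof.* (a) Write $p_x=mD(x)$, so that $\Pr(x\in U)\le e^{-p_x}$. A union bound gives the second inequality with probability at least $0.99$.

Since $p^2e^{-p}\le\min\{p,1\}^2$, we have $\mathbb E\sum_{x\in B}\lambda(x)^2\le Q$. Markov's inequality and Cauchy–Schwarz give the third inequality with probability at least $0.99$.

Finally, $G\ge\sum_{x\in B}\min\{p_x,1\}\mathbf 1[x\notin U]$. This sum has mean at least $(1-1/e)Q\ge Q/2$. Its variance is at most $Q$, because the indicators have nonpositive pairwise covariances. By Chebyshev's inequality, with probability at least $0.99$,
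$$G\ge Q/2-10\sqrt Q\ge Q/4-100.$$

(b) Put $\delta=v(h^*)-v(h)$, $\hat\delta=\hat v(h^*)-\hat v(h)$ and $\nu=\lambda(B\cap(h\triangle h^*))$. We may assume $\delta>0$. The variable $\hat\delta$ is a sum of independent terms in $\{-1,0,1\}$. It has mean $\delta$ and variance at most $\lambda(h\triangle h^*)=\delta+2\nu$. By Bernstein's inequality, except with probability $e^{-\ell}$,
$$\delta-\hat\delta\le\sqrt{2(\delta+2\nu)\ell}+2\ell\le\delta/2+2\sqrt{\nu\ell}+3\ell.$$
Bound $\nu$ using (a), and take a union bound over $H_0$. □

We will also use Young's inequality in the following form. For every constant $C$ there is a constant $C'$ such that, for all $Q,\Delta,\ell\ge0$,
$$C\sqrt\ell\,(Q\Delta)^{1/4}\le Q/8+C'\ell^{2/3}\Delta^{1/3}.\tag{5}$$

### 4.1. Linear predictors in the plane

*Proof of Theorem 4.* Name the points $x_0,1,\dots,s$ in circular order. Halfplanes cut out exactly the arcs, so $|H|=O(s^2)$ and $H'$ shatters $X$.

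For the supervised bound, apply Lemma 10 with $H_0=H$ and $h=\hat h$. By (4) and (5), the excess error is at most $Cs^{1/3}\ln^{2/3}s/m$ with probability at least $0.96$.

For the proper bound, take $a=13\epsilon/\sqrt s$. Suppose that the learner has $m$ labels, where $ma\le1/23040$, and outputs $h$. We bound the three terms of (3).

- Choose eight disjoint intervals of length $\lfloor s/8\rfloor$ in $[s]$. By the central limit theorem, for large $s$, each has $\sigma(u)\ge\sqrt s/6$ with probability at least $0.3$. Some interval does so with probability at least $1-0.7^8>0.9$.
- An arc meets $[s]$ in at most two intervals, so $\sigma(h\cap Y)\le4\max_j|\sigma([j]\cap Y)|$. By Kolmogorov's maximal inequality, this exceeds $\sqrt s/12$ with probability at most $48^2\,\mathbb E|Y|/s\le2304\,ma\le0.1$.
- By symmetry, $\sigma(h\setminus Y)\le0$ with probability at least $1/2$.

With probability at least $0.3$, the excess error is therefore at least $a\sqrt s/12>\epsilon$. □

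### 4.2. A sparse class that attains the exponent 5/4

We use many sparse random sets. Their number makes the best one hard to select. Their sparsity ensures that, whatever the distribution, only a few of them matter to the memorizing learner. This second property is needed: on the class below, Lemma 10 with $H_0=H$ gives only $O(kt^{2/3}/\epsilon)$ labels.

*Proof of Theorem 2.* **The class.** Let $s=kt^4\le k^5$ and $\theta=t^{-2}$. Draw $16^k$ independent subsets of $[s]$, each containing each point independently with probability $\theta$. For large $t_0$, the following properties hold together with positive probability.

1. Every set has at most $2kt^2$ points.
2. For every $A\subseteq[s]$, fewer than $s$ of the sets meet $A$ in $6\theta|A|+4k+2$ or more points. Call these sets *exceptional* for $A$.
3. For every sign vector with $\sigma([s])\ge0$, some set $u$ has $\sigma(u)\ge kt$.

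Property 1 fails with probability at most $16^ke^{-kt^2/3}$, by Chernoff's bound.

For Property 2, a binomial variable is at least $z$ with probability at most $2^{-z}$ whenever $z$ is at least six times its mean. A union bound over $A$ and over choices of $s$ sets bounds the failure probability by
$$2^s\cdot16^{ks}\cdot2^{-(4k+2)s}=2^{-s}.$$

For Property 3, fix $\sigma$ with $\sigma([s])\ge0$, and split $[s]$ into $k$ blocks of size $t^4$. For a random set $u$, the sum of $\sigma_x(\mathbf 1[x\in u]-\theta)$ over one block has mean zero and variance $t^2(1-\theta)$. Its terms are bounded by 1. By the Berry–Esseen theorem, uniformly in $\sigma$, this sum is at least $t$ with probability at least
$$\Pr(\mathcal N(0,1)\ge1)-O(1/t)>1/8.$$
The blocks are independent and $\theta\sigma([s])\ge0$, so $\Pr(\sigma(u)\ge kt)\ge8^{-k}$. Property 3 thus fails with probability at most $2^s\exp(-2^k)$.

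Fix a family with all three properties. Let $H$ consist of its sets, the empty set and all singletons of $X$. Then $H$ is twin-free and $|H|\le2\cdot16^k$.

**The proper lower bound.** Take $a=3\epsilon/(kt)$, so that $as=3\epsilon t^3\le1$. Suppose that the learner has $m$ labels, where $ma\le1/512$.

Put $\eta=16/t\le1$. For a fixed $h\in H$, the size of $h\cap Y$ is at most the number of examples that fall in $h\cap[s]$. Since $\cosh\eta\le1+\eta^2$,
$$\mathbb Ee^{\eta\sigma(h\cap Y)}=\mathbb E(\cosh\eta)^{|h\cap Y|}\le\exp(ma|h|\eta^2)\le e^k.$$
Hence, except with probability $2\cdot16^ke^{-3k}$, every $h\in H$ has $\sigma(h\cap Y)\le kt/4$.

By Chebyshev's inequality, the output $h$ has $\sigma(h\setminus Y)\le kt/4$ except with probability $32/k$. Also, $\sigma([s])\ge0$ with probability at least $1/2$. For large $t_0$, Property 3 and (3) show that, with probability greater than $0.4$, the excess error is at least $akt/2>\epsilon$. Thus $m_{\rm prop}(\epsilon)\ge kt/(1536\epsilon)$.

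**The supervised upper bound.** Write $L=\ln k$, and condition on a first half satisfying Lemma 10(a). There are at most $s$ distinct nonempty level sets
$$A_z=\{x\in F\cap[s]:\lambda(x)>z\},\qquad z\ge0.$$
Let $H_0$ consist of the empty set, the singletons, and the sets that are exceptional for some $A_z$. Then $|H_0|\le s^2+s+2$, so $\ell\le CL$.

Since $\max_x\lambda(x)\le CL$, integrating over $z$ shows that every $h\notin H_0$ satisfies
$$\lambda(h\cap F)=\int_0^{\max\lambda}|h\cap A_z|\,dz\le\tau:=6\theta\lambda(F)+CkL.\tag{6}$$
We choose the constant so that $\tau\ge k$.

Any two members of $H$ differ on at most $4kt^2\le4k^3$ points. Put $\psi=\sqrt L\,(Qk^3)^{1/4}+L$. By Lemma 10(b), with probability at least $0.99$,
$$v(h^*)-v(h)\le2\big(\hat v(h^*)-\hat v(h)\big)_++C\psi\qquad\text{for all }h\in H_0.\tag{7}$$
By Chernoff's bound and a union bound, with probability at least $0.99$, all sets $A$ of the form $h\cap F$ or $h\setminus F$ with $h\in H$ satisfy
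$$\lambda(A)/2-Ck\le\hat\lambda(A)\le2\lambda(A)+Ck.\tag{8}$$
Assume both events. If $\hat h\in H_0$, then (7) gives $v(h^*)-v(\hat h)\le C\psi$.

Suppose instead that $\hat h\notin H_0$. Since $\hat v(\hat h)\ge\hat v(\emptyset)=0$, (6) and (8) give
$$\hat\lambda(\hat h\setminus F)\le\hat\lambda(\hat h\cap F)\le C\tau.$$
Applying (8) again yields $v(\hat h)\ge-\lambda(\hat h\setminus F)\ge-C\tau$. Moreover $\hat v(h^*)\le\hat v(\hat h)\le C\tau$, so (7) with $h=\emptyset$ gives $v(h^*)\le C(\tau+\psi)$.

It remains to bound $\tau$. We have the identity $\lambda(F)=v(h^*)+\lambda(B)$. By Lemma 10(a),
$$\theta\lambda(B)\le10\theta\sqrt{Q(s+1)}\le C\sqrt{Qk}.$$
Substituting into the definition of $\tau$,
$$\tau\le C\theta(\tau+\psi)+C\sqrt{Qk}+CkL.$$
For large $t_0$ we have $C\theta\le1/2$, and so $\tau\le C(\psi+\sqrt{Qk}+kL)$.

In both cases, (5) and the inequality of arithmetic and geometric means give
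$$v(h^*)-v(\hat h)\le C\big(\psi+\sqrt{Qk}+kL\big)\le Q/4+C'kL.$$
In (4), the gain $G\ge Q/4-100$ cancels the term $Q/4$. With probability at least $0.95$, the excess error is therefore at most $Ck\ln k/m$. This proves $m_{\rm sup}(\epsilon)\le Ck\ln k/\epsilon$. □
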